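\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Minimax theory for estimating the degree of monotonicity of a discrete distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degree of monotonicity of a probability mass function (p.m.f.)\ is the largest $k$ for which it is $k$-monotone. Existing estimators of the degree inspect empirical differences, and the sample size they need grows without bound with the support, even when there is a single knot. In this paper, we determine how many observations the problem itself requires. For p.m.f.s of degree $k$ that have at most $s$ knots and are not concentrated near the origin, the answer is $(\Theta(k/s))^{4s}$ when $s\le k$, and $(\Theta(s/k))^{2k+1/2}$ when $s>k$. The constants do not depend on $k$ or $s$, and nothing is assumed about the size of the support, the weights of the knots or the distances between them. A single estimator, which knows neither $k$ nor $s$, attains both bounds and is a finite-sample upper confidence bound for the degree of every p.m.f. We also determine, up to absolute constants, the largest Hellinger distance from a $k$-monotone p.m.f.\ to the $l$-monotone class. As a consequence, no p.m.f.\ of degree $k$ can have its degree certified from $o(k^3)$ observations, and this exponent is sharp.
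\end{abstract}

\section{Introduction}
\subsection{Background}
A p.m.f.\ on $\mathbb N_0$ is $k$-monotone if its differences alternate in sign up to order $k$. The cases $k=1$, $k=2$ and $k=\infty$ give the non-increasing p.m.f.s, the convex ones and the mixtures of geometric laws. These classes serve as models for species abundances. The resulting estimate of the number of unseen species depends on $k$, which therefore has to be learned from the data. Published answers differ widely. For Shakespeare's word counts, and under somewhat different definitions, \cite{GH} arrive at $k=6$, \cite{CW} at $k=25$ and \cite{BD} at $k=90$, while \cite{BK} fit a model with $k=\infty$.

\cite{GH} and \cite{BD} estimate the degree by testing $k=1,2,\ldots$ in turn, using the smallest empirical difference of order $k$. They analyse the resulting estimators for a fixed p.m.f.\ as the sample size $n$ tends to infinity. \citet[Section 2]{GH} noticed that power deteriorates quickly with $k$, and asked whether the problem or the procedure is to blame. They reported two kinds of behaviour. In the Poisson family, their numerical results indicate that even a parametric test needs of the order of $k^3$ observations. For a p.m.f.\ with one knot at $j$, their test needs of the order of $k^2\binom{j+k}{k}$ observations, about eight million when $k=6$ and $j=15$.

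We are not aware of any minimax result for the degree. \cite{WG} obtain posterior contraction rates for a $k$-monotone density that adapt to $k$, also when there are finitely many knots, but these rates concern the density and not $k$. The closest minimax result is for another model. \cite{WY}, building on \cite{Lin}, show that the common variance of a mixture of $s$ Gaussians with bounded means can be estimated at the rate $n^{-1/(2s)}$, which is optimal for fixed $s$; see also \cite{HK}.

\subsection{Contributions}
In this paper, we answer the question of \cite{GH}. The cubic growth is unavoidable for every distribution. The dependence on the support is due to the procedure, and the worst case is governed by the number of knots. Our contributions are the following.
\begin{enumerate}
\item We prove that a $k$-monotone p.m.f.\ with $s\le k$ knots is separated from the $(k+1)$-monotone class by an explicit amount in Kolmogorov distance. The bound does not involve the support or the configuration of the knots (Theorem \ref{thm:sep}).

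\item We construct an estimator that underestimates the degree with probability at most $\alpha$, for every p.m.f.\ and every $n$. If the p.m.f.\ has degree $k$, has at most $s$ knots and is not concentrated near the origin, the estimator is exact with probability at least $1-\alpha$ once
$$
n\ge (Ck/s)^{4s}\quad (s\le k),\qquad\qquad n\ge (Cs/k)^{2k+1/2}\quad (s>k).
$$
We also quantify its error when $n$ is smaller (Theorem \ref{thm:upper}).

\item We prove matching lower bounds for all $k$ and $s$, in which only the value of $C$ changes (Theorem \ref{thm:lower}).

\item With no assumption on the knots, we show that the largest squared Hellinger distance from a $k$-monotone p.m.f.\ to the $l$-monotone class is of exact order $k^{-1}(k^{-1}-l^{-1})$ (Theorem \ref{thm:limit}). The case $l=k+1$ is the cubic law.
\end{enumerate}

Several ideas come from earlier work. Maximising a functional over a Kolmogorov ball is the neighbourhood method of \cite{Don}, and confidence sets built from quadratic statistics appear in \cite{RV}. Squares that vanish at the atoms of a mixing distribution, and Gauss quadrature for lower bounds, are used as in \cite{Lin} and \cite{WY}. Our second lower bound uses the mixture method described in \cite{IS}. For $l=\infty$, Theorem \ref{thm:limit} is a Hellinger version of a finite de Finetti theorem of \cite{DF}. The main new ingredients are test functions whose size is controlled uniformly in the order $k$ and over all positions of the knots.

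\subsection{Organisation of the paper}
Section \ref{sec:sep} contains the definitions and the separation inequality. In Section \ref{sec:est} we define the estimator, state its optimality and relate our setting to that of \cite{BD}. Section \ref{sec:limit} gives the limit that applies to every distribution. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{Separation between degrees of monotonicity}\label{sec:sep}
Let $\Delta p(j)=p(j+1)-p(j)$ and $\nabla=-\Delta$. For p.m.f.s $p$ and $q$ on $\mathbb N_0$ we write
$$
\bar p(x)=\sum_{y\ge x}p(y),\qquad d_K(p,q)=\sup_x|\bar p(x)-\bar q(x)|,\qquad H^2(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .
$$
Rising and falling factorials are denoted by $(a)_r$ and $a^{\underline r}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{definition}\label{def:deg}
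For $k\in\mathbb N_0$, let $\M_k$ be the set of p.m.f.s such that $\nabla^kp(j)\ge0$ for all $j\in\mathbb N_0$, and let $\M_\infty=\bigcap_k\M_k$. The knots (of order $k$) of $p\in\M_k$ are the integers $j$ with $\nabla^kp(j)>0$. The degree of $p$ is
$$\kappa(p)=\sup\{k:p\in\M_k\}\in\mathbb N_0\cup\{\infty\}.$$
\end{definition}

This is the notion of $k$-monotonicity used by \cite{LL} and \cite{GH}. As recalled in the latter paper, the classes $\M_k$ decrease with $k$, and for $k\ge1$ every $p\in\M_k$ is the mixture
\begin{equation}\label{eq:mix}
p=\sum_{j\ge0}\pi_k^p(j)\,Q_j^k,\qquad \pi_k^p(j)=\binom{j+k}{k}\nabla^kp(j),\qquad
Q_j^k(x)=\frac{\binom{j-x+k-1}{k-1}}{\binom{j+k}{k}}\mathbf 1_{\{x\le j\}} .
\end{equation}
The knots are thus the atoms of the mixing p.m.f.\ $\pi_k^p$.

\begin{example}\label{ex:one}
For $j\ge1$, the p.m.f.\ $Q_j^k$ has one knot and degree $k$. Its only negative difference of order $k+1$ is at $j-1$, and the cells entering this difference have total probability $(k+1)/\binom{j+k}{k}$. Unless $n$ is at least of the order of the reciprocal of this number, the sample is unlikely to contain any observation from these cells.
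\end{example}

The next theorem shows that the failure of $(k+1)$-monotonicity is nevertheless visible in the distribution function. Here and below, given $1\le k<l\le\infty$, we put
$$d=\min(l-k,\,k).$$

\begin{theorem}\label{thm:sep}
Let $1\le s\le k<l\le\infty$. If $p\in\M_k$ has at most $s$ knots, then for every $q\in\M_l$,
$$
d_K(p,q)\ge 2^{-15s}\,\frac{s!\,(d)_s}{k^{2s}}\;\bar p(s).
$$
\end{theorem}

In Example \ref{ex:one} we have $\bar p(1)=j/(j+k)$, so the distance to $\M_{k+1}$ is at least $c/k^2$ for all $j\ge k$. The factor $\bar p(s)$ cannot be dropped, since $(1-\varepsilon)Q_0^k+\varepsilon Q_j^k$ has two knots and tends to the point mass $Q_0^k\in\M_\infty$ as $\varepsilon\to0$.

The exponent $2s$ is caused by knots that cluster or have small weights. One isolated knot of substantial weight restores the exponent $2$. We measure isolation in the metric
$$
\phi(y,y')=\frac{|y-y'|}{y+y'+k+1}=\tanh\Big(\frac12\Big|\log\frac{2y+k+1}{2y'+k+1}\Big|\Big).
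$$

\begin{proposition}\label{prop:iso}
Let $0<\varrho\le1$ and $k\ge40/\varrho$. Suppose that $p\in\M_k$ has knots $y_1,\ldots,y_s$, with $y_1\ge k$, $\pi_k^p(y_1)\ge\varrho$ and $\phi(y_1,y_i)\ge\varrho$ for $i\ge2$. Then $d_K(p,q)\ge(c\varrho)^{4s}k^{-2}$ for every $q\in\M_{k+1}$.
\end{proposition}

\section{Optimal estimation of the degree}\label{sec:est}
Let $X_1,\ldots,X_n$ be independent with p.m.f.\ $p$, and let $\widehat p_n$ be the empirical p.m.f. Fix $\alpha\in(0,1/4]$ and $\omega\in(0,1/2]$. We call an estimator $\widetilde\kappa$ \emph{honest} if
$$P_p(\widetilde\kappa\ge\kappa(p))\ge1-\alpha\quad\text{for every p.m.f.\ }p.$$
Only this direction is meaningful without further assumptions, because every p.m.f.\ is a limit of p.m.f.s of degree zero. We measure accuracy on the following classes.

\begin{definition}
For $k,s\ge1$, let $\K_{k,s}$ be the set of $p\in\M_k$ that have at most $s$ knots and satisfy $\bar p(s)\ge\omega$ if $s\le k$, or $\bar p(256s)\ge\omega$ if $s>k$.
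\end{definition}

Every member of $\K_{k,s}$ has degree exactly $k$, by Theorem \ref{thm:sep} and by point 3 of Lemma \ref{lem:fourier} below.

\subsection{Estimator and calibration}
The estimator is the largest degree found in a confidence set for $p$. A Kolmogorov ball suffices when $s\le k$. To handle many knots, we add constraints on the Fourier coefficients of the mixing distribution on a logarithmic scale.

For a function $F$ on $\mathbb N_0$, define
\begin{equation}\label{eq:A}
A_kF(x)=\sum_{j=0}^{k\wedge x}\binom kj\binom xj\Delta^jF(x-j).
\end{equation}
Lemma \ref{lem:dual} shows that $A_kF(X_1)$ is unbiased for $\sum_y\pi_k^p(y)F(y)$. For $k\ge1$ and a power of two $M\ge k$, let
$$
F_r(y)=e^{2\pi\mathrm i r\log_2y}\,\mathbf 1_{\{y\ge3M\}},\qquad \Psi=(A_kF_r)_{|r|<M},\qquad \theta(q)=\E_q\Psi(X_1).
$$
We suppress the dependence of these objects on $(k,M)$. The function $\Psi$ is bounded (Lemma \ref{lem:fourier}) and takes values in $\mathbb C^{2M-1}$, which we regard as a real Euclidean space. The statistic
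$$
U_{k,M}(q)=\frac1{n(n-1)}\sum_{i\ne j}\big\langle\Psi(X_i)-\theta(q),\,\Psi(X_j)-\theta(q)\big\rangle
$$
is unbiased for $\|\theta(p)-\theta(q)\|^2$. Put
$$
V_{k,M}=(305M/k)^{2k},\qquad \eta_k=2^{-k}\omega/80,\qquad \varepsilon_n=\sqrt{\log(4/\alpha)/(2n)},
$$
and call the pair $(k,M)$ \emph{admissible} if $n\alpha\eta_k^2\ge2^{k+3}\sqrt M\,V_{k,M}$. For each $n$, finitely many pairs are admissible. We define
\begin{align*}
\mathcal C_n&=\big\{q:\ d_K(q,\widehat p_n)\le\varepsilon_n\ \text{ and }\ U_{k,M}(q)\le\eta_k^2\ \text{ for all admissible }(k,M)\big\},\\
\widehat\kappa_n&=\sup\{\kappa(q):q\in\mathcal C_n\}.
\end{align*}
The set $\mathcal C_n$ is convex and contains $\widehat p_n$, so deciding whether $\widehat\kappa_n\ge l$ for a finite $l$ is a convex feasibility problem. Apart from the data, the estimator uses only $\alpha$ and $\omega$.

\subsection{Upper and lower bounds}
For $s\ge1$ and $1\le k<l\le\infty$, let
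$$
R(k,l,s)=\begin{cases}\Big(\dfrac{k^2}{s(s+d)}\Big)^{2s},& s\le k,\\[3mm]
(s/k)^{2k+1/2},& s>k.\end{cases}
$$

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item The estimator $\widehat\kappa_n$ is honest for every $n$.
\item There is a constant $C_1$, depending only on $\alpha$ and $\omega$, such that if $n\ge C_1^{k\wedge s}R(k,l,s)$, then
$$\inf_{p\in\K_{k,s}}P_p(k\le\widehat\kappa_n<l)\ge1-\alpha .$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that a test based on $n$ observations has error probability at most $\alpha$ both on $\M_l$ and on $\K_{k,s}$. Then
$$n\ge c^{k\wedge s}R(k,l,s).$$
For $l=k+1$, the conclusion remains true when $\M_{k+1}$ is replaced by its subset $\K_{k+1,s}$.
\end{theorem}

An honest estimator $\widetilde\kappa$ yields the test that rejects $\M_{k+1}$ when $\widetilde\kappa\le k$. Taking $l=k+1$ in the two theorems therefore gives our main result.

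\begin{corollary}\label{cor:main}
Let $n^*(k,s)$ be the smallest $n$ for which some honest estimator equals $k$ with probability at least $1-\alpha$ under every $p\in\K_{k,s}$. Then, with $C_2$ depending only on $\alpha$ and $\omega$,
\begin{align*}
(ck/s)^{4s}&\le n^*(k,s)\le(C_2k/s)^{4s}&&\text{if }s\le k,\\
(cs/k)^{2k+1/2}&\le n^*(k,s)\le(C_2s/k)^{2k+1/2}&&\text{if }s>k.
\end{align*}
The upper bounds are attained by $\widehat\kappa_n$ for all $k$ and $s$ simultaneously.
\end{corollary}

In particular, $n^*(k,s)\asymp k^{4s}$ for fixed $s$, and $n^*(k,s)\asymp s^{2k+1/2}$ for fixed $k$. By the last sentence of Theorem \ref{thm:lower}, the lower bounds persist if honesty is dropped, $s$ is known, and the degree is known to be either $k$ or $k+1$.

\begin{remark}
For a given $n$, the bounds locate the thresholds up to constant factors that are free of $k$ and $s$. In the range $s\le k$, the degree can be recovered exactly up to $k\asymp sn^{1/(4s)}$, and can be told apart from $\infty$ up to $k\asymp sn^{1/(2s)}$. In the range $s>k$, it can be recovered up to $s\asymp kn^{2/(4k+1)}$. The estimator also adapts to favourable configurations. Under the conditions of Proposition \ref{prop:iso}, the proof of Theorem \ref{thm:upper} shows that $n\ge(C/\varrho)^{8s}k^4\log(4/\alpha)$ suffices for exact recovery.
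\end{remark}

\subsection{Comparison with \cite{BD}}
\cite{BD} require $\nabla^kp(j)\ge0$ only when $j,\ldots,j+k$ all lie in the support. This leads to a degree $k_0$ that may differ from $\kappa$. The two agree, and equal $k$, if $p\in\M_k$ has support $\{0,\ldots,N\}$ and has a knot $j\in\{1,\ldots,N-k\}$ such that $j-1$ is not a knot. Indeed, $\nabla^{k+1}p(j-1)<0$ is then a violation under both definitions.

We work with $\kappa$ because no analogue of Corollary \ref{cor:main} holds for $k_0$ on these classes. Let $j>k$. The p.m.f.\ $Q_j^k$ is a polynomial of degree $k-1$ on its support, so its $k_0$ takes the maximal value $j$. On the other hand, $(1-\varepsilon)Q_j^k+\varepsilon Q_{j+k}^k$ has $k_0=k$ for all $\varepsilon\in(0,1)$. Hence no sample size determines $k_0$ uniformly, even when there are at most two knots.

\section{A limit that applies to every distribution}\label{sec:limit}
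Theorem \ref{thm:lower} describes the hardest p.m.f.s with a given number of knots. We now ask how easy the easiest p.m.f.\ of degree $k$ can be.

\begin{theorem}\label{thm:limit}
For all $1\le k<l\le\infty$,
$$
\frac ck\Big(\frac1k-\frac1l\Big)\le\sup_{p\in\M_k}\ \inf_{q\in\M_l}H^2(p,q)\le\frac Ck\Big(\frac1k-\frac1l\Big).
$$
The lower bound holds already for $p=Q_1^k$.
\end{theorem}

The total variation distance satisfies $\TV(p^{\otimes n},q^{\otimes n})\le\sqrt n\,H(p,q)$. The cases $l=k+1$ and $l=\infty$ therefore give the following.

\begin{corollary}\label{cor:limit}
For every honest estimator $\widetilde\kappa$ and every $p$ of finite degree $k\ge1$,
$$
P_p(\widetilde\kappa\le k)\le\alpha+C\sqrt{n/k^3},\qquad P_p(\widetilde\kappa<\infty)\le\alpha+C\sqrt{n/k^2}.
$$
\end{corollary}

Thus a degree much larger than $n^{1/3}$ can never be certified, and a p.m.f.\ whose degree is much larger than $n^{1/2}$ is indistinguishable from a mixture of geometric laws. Both exponents are sharp. Two convex sets of distributions at Hellinger distance $h$ can be tested with error probabilities at most $e^{-nh^2/2}$ \citep[Section 16.4]{LC}, and this applies to $\{Q_1^k\}$ and $\M_l$. The estimator that returns $k$ when $\M_{k+1}$ is rejected and $\infty$ otherwise is then honest, and is exact at $Q_1^k$ with $O(k^3)$ observations. In the same way, testing $\M_{2k}$ certifies a finite degree with $O(k^2)$ observations.

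\section{Proofs}\label{sec:proofs}
\subsection*{Lemmas}

\begin{lemma}\label{lem:dual}
Let $k\ge1$.
\begin{enumerate}
\item If $A_kF$ is bounded and $p\in\M_k$, then $\E_pA_kF(X_1)=\sum_y\pi_k^p(y)F(y)$.
\item If $F(y)=z^y$ with $0<z\le1$, then $|A_kF|\le z^{-k/2}$.
\item If $F(y)=1/(y+b)$ with $b>k$, then $A_kF(x)=\binom{b-1}{k}\int_0^1z^{x+b-k-1}(1-z)^k\,dz$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:mix}, it suffices to show that $\sum_xQ_y^k(x)A_kF(x)=F(y)$. This identity is linear in $F$ and involves only its values on $\{0,\ldots,y\}$, so we may take $F(x)=\binom xm$. Then $\binom xj\Delta^jF(x-j)=\binom mjF(x)$, and Vandermonde's identities give
$$
A_kF=\binom{m+k}{k}F,\qquad \sum_xQ_y^k(x)F(x)=\frac{\binom{y+k}{m+k}}{\binom{y+k}{k}}=\frac{F(y)}{\binom{m+k}{k}}.
$$

2. Here $A_kF(x)=\sum_j\binom kj\binom xj(z-1)^jz^{x-j}$. Hence $z^{(k-x)/2}A_kF(x)$ is the coefficient of $u^kv^x$ in
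$$\big(\sqrt z\,u+\sqrt{1-z}\,v\big)^k\big(\sqrt z\,v-\sqrt{1-z}\,u\big)^x.$$
This polynomial is obtained from $u^kv^x$ by a rotation of $\mathbb C^2$. Rotations preserve the standard Gaussian measure on $\mathbb C^2$, for which the monomials are orthogonal. The coefficient therefore has modulus at most one, and $|A_kF(x)|\le z^{(x-k)/2}\le z^{-k/2}$.

3. We have $\Delta^jF(x-j)=(-1)^jj!/(x+b)^{\underline{j+1}}$. By the Chu--Vandermonde identity,
$$
A_kF(x)=\frac1{x+b}\sum_{j=0}^k(-1)^j\binom kj\frac{x^{\underline j}}{(x+b-1)^{\underline j}}=\frac{(b-1)^{\underline k}}{(x+b)^{\underline{k+1}}},
$$
which equals the stated beta integral.
\end{proof}

\begin{lemma}\label{lem:test}
Let $y_1,\ldots,y_s\in\mathbb N_0$ be distinct, and let $F(y)=\prod_{i=1}^s\phi(y,y_i)^2$. For all $p,q\in\M_k$,
$$\Big|\sum_y\big(\pi_k^p(y)-\pi_k^q(y)\big)F(y)\Big|\le36^s\,d_K(p,q).$$
\end{lemma}

\begin{proof}
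Put $T=A_kF$ and $b_i=y_i+k+1$. We first bound $T$ and then count its oscillations. We have
$$
\frac{y-y_i}{y+b_i}=\int_{(0,1]}z^y\,d\nu_i(z),\qquad d\nu_i=d\delta_1-(y_i+b_i)z^{b_i-1}dz,
$$
and
$$\int z^{-k/2}\,d|\nu_i|=1+\frac{2y_i+k+1}{y_i+k/2+1}\le3 .$$
Multiplying $2s$ such factors gives $F(y)=\int z^yd\nu(z)$ for a signed measure $\nu$ with $\int z^{-k/2}d|\nu|\le9^s$. By point 2 of Lemma \ref{lem:dual}, $|T|\le9^s$.

By partial fractions, $F-1$ is a linear combination of the functions $(y+b_i)^{-1}$ and $(y+b_i)^{-2}$. Since $A_k1=1$, point 3 of Lemma \ref{lem:dual} and its derivative in $b$ give
$$
T(x)-T(x+1)=\int_0^1z^x(1-z)^{k+1}g(z)\,dz,\qquad g(z)=\sum_{i=1}^s(u_i+v_i\log z)z^{y_i},
$$
for some real $u_i,v_i$. As a function of $\log z$, $g$ is an exponential polynomial with $2s$ coefficients. By Rolle's theorem, it either vanishes identically or has at most $2s-1$ zeros. The kernel $z^x$ is totally positive, so integration against it does not increase the number of sign changes \citep[Chapter 5, Theorem 3.1]{Kar}. Therefore $T$ consists of at most $2s$ monotone pieces, and
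$$\sum_x|\Delta T(x)|\le4s\,9^s\le36^s.$$
Finally, $\E_pT-\E_qT=\sum_x\Delta T(x)\big(\bar p(x+1)-\bar q(x+1)\big)$, and point 1 of Lemma \ref{lem:dual} concludes the proof.
\end{proof}

Taking $k$ differences in \eqref{eq:mix} shows that, for $k<l<\infty$, the order $k$ mixing p.m.f.\ of $Q_N^l$ is the beta-binomial law
\begin{equation}\label{eq:bb}
w_N(y)=\binom{y+k}{k}\binom{N-y+l-k-1}{l-k-1}\Big/\binom{N+l}{l},\qquad 0\le y\le N.
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $M\ge k\ge1$, with $M$ a power of two.
\begin{enumerate}
\item The function $\Psi$ is bounded. If $p\in\M_1$ and $a\in\mathbb C^{2M-1}$, then
$$\E_p\Big|\sum_ra_r\Psi_r(X_1)\Big|^2\le V_{k,M}\|a\|^2.$$
\item If $q\in\M_{k+1}$, then $|\theta_r(q)|\le C_0k/(1+|r|)$ for an absolute constant $C_0$.
\item If $p\in\M_k$ has at most $M/2$ knots and $q\in\M_{k+1}$, then
$$\|\theta(p)-\theta(q)\|\ge2^{-k}\,\bar q(64M)/10.$$
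\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=2\pi/\log2<9.1$, so that $e^{2\pi\mathrm ir\log_2y}=y^{\mathrm i\tau r}$.

1. Write $f_a(y)=\sum_{|r|<M}a_ry^{\mathrm i\tau r}$. The large sieve inequality \citep{MV} states that
$$\sum_m\Big|\sum_{|r|<M}a_re^{2\pi\mathrm irt_m}\Big|^2\le(2M+\delta^{-1})\|a\|^2$$
whenever the points $t_m$ are $\delta$-separated modulo one. Fix a real $u\in[0,M]$, and split the integers $x\ge3M$ into the blocks $2^\nu\le x-u<2^{\nu+1}$, where $2^\nu\ge2M$. Within a block, the points $\log_2(x-u)$ are $2^{-\nu-1}$-separated modulo one, and $p(x)\le p(2^\nu)$. Monotonicity also gives $\sum_\nu2^\nu p(2^\nu)\le2$. Hence
\begin{equation}\label{eq:sieve}
\sum_{x\ge3M}p(x)|f_a(x-u)|^2\le8\|a\|^2 .
\end{equation}

Let $\|a\|=1$, $F=\sum_ra_rF_r$ and $D_j(x)=x^j\Delta^jF(x-j)$ for $j\le k\wedge x$. This vanishes for $x<3M$. For $3M\le x<4M$,
$$|D_j(x)|\le(4M)^j\sum_{h=0}^j\binom jh|f_a(x-h)|.$$
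For $x\ge4M$, we have $\Delta^jF(x-j)=\E f_a^{(j)}(x-U)$, where $U$ is a sum of $j$ independent uniform variables on $[0,1]$. Moreover, $y^jf_a^{(j)}(y)=f_{a'}(y)$ with $a_r'=(\mathrm i\tau r)^{\underline j}a_r$, so that $\|a'\|\le(10.1M)^j$. Thus
$$|D_j(x)|\le(4/3)^j\,\E|f_{a'}(x-U)|.$$
These bounds show that $\Psi$ is bounded. With \eqref{eq:sieve} and Jensen's inequality, they also give
$$\sum_{x\ge3M}p(x)|D_j(x)|^2\le8(8M)^{2j}+8(14M)^{2j}\le16(14M)^{2j}.$$
By \eqref{eq:A} and Minkowski's inequality,
$$
\|A_kF\|_{L^2(p)}\le4\sum_{j=0}^k\binom kj\frac{(14M)^j}{j!}\le4\,\frac{(28M)^k}{k!}\le\Big(\frac{305M}{k}\Big)^k .
$$

2. By \eqref{eq:mix}, we may take $q=Q_N^{k+1}$. Then $\theta_r(q)=\sum_{y=3M}^Nw_N(y)y^{\mathrm i\tau r}$, with $l=k+1$ in \eqref{eq:bb}. The case $r=0$ is clear. The sequence $w_N$ is non-decreasing and $w_N(N)=(k+1)/(N+k+1)$, so Abel summation gives
$$|\theta_r(q)|\le w_N(N)\max_{3M\le u\le N}\Big|\sum_{y=u}^Ny^{\mathrm i\tau r}\Big|.$$
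The Kusmin--Landau inequality \citep[Theorem 2.1]{GK} states that $|\sum_{y\in I}e^{2\pi\mathrm ih(y)}|\le C/\lambda$ if $h'$ is monotone and $\lambda\le h'\le1/2$ on the interval $I$. For $r\ne0$, it applies with $h(y)=|r|\log_2y$ and $\lambda=|r|/N$, and the claim follows.

3. Consider the trigonometric polynomials $\sum_{r=0}^{M-1}a_re^{2\pi\mathrm irt}$ that vanish at $t=\log_2y$ for every positive knot $y$ of $p$. They form a space of dimension at least $M/2$. Let $(e_m)$ be an orthonormal basis of this space in $L^2[0,1]$, and put $K=M^{-1}\sum_m|e_m|^2$. An element of norm one is bounded by $\sqrt M$, so $0\le K\le1$. Also $\int_0^1K\ge1/2$. By Parseval's identity, $f(y):=K(\log_2y)$ equals $f_a(y)$ for some $a$ with $\|a\|\le1$. Since $f$ vanishes at the positive knots of $p$,
\begin{equation}\label{eq:gap}
\|\theta(q)-\theta(p)\|\ge\Big|\sum_ra_r\big(\theta_r(q)-\theta_r(p)\big)\Big|=\sum_N\pi_{k+1}^q(N)\sum_{y=3M}^Nw_N(y)f(y).
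\end{equation}
Let $N\ge64M$. Bernstein's inequality applied to $K-1/2$ gives $|K'|\le\pi M$, so $|f'|\le\tau M/N$ on $[N/2,N]$. Since $\int_{N/2}^Nf(y)\,dy/y\ge(\log2)/2$, we obtain
$$
\sum_{N/2\le y\le N}f(y)\ge\int_{N/2}^Nf(y)\,dy-\frac{\tau M}2\ge\frac{N\log2}4-\frac{\tau M}2\ge\frac N{10}.
$$
In the same range of $y$, we have $w_N(y)\ge2^{-k}w_N(N)\ge2^{-k}/N$. The inner sum in \eqref{eq:gap} is therefore at least $2^{-k}/10$. It remains to note that $\sum_{N\ge64M}\pi_{k+1}^q(N)\ge\bar q(64M)$, because $Q_N^{k+1}$ is supported on $\{0,\ldots,N\}$.
\end{proof}

For the lower bounds it is convenient to work with densities. Let $\psi_k(x,y)=(k/y)(1-x/y)^{k-1}\mathbf 1_{\{0<x<y\}}$. By a \emph{$(k,s)$-density} we mean a mixture of at most $s$ of the densities $\psi_k(\cdot,y)$, $y>0$.

\begin{lemma}\label{lem:disc}
Let $f$ be a random $(k,s)$-density. Suppose that a test based on $n$ observations has error probability at most $1/4$ both on $\K_{k,s}$ and on a class $\mathcal N$. Then
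$$\TV(\E f^{\otimes n},\E g^{\otimes n})\ge1/2$$
in each of the following cases: $\mathcal N\supseteq\M_\infty$ and $g$ is an exponential density; or $\mathcal N\supseteq\K_{l,s}$ and $g$ is a random $(l,s)$-density.
\end{lemma}

\begin{proof}
Let $p_L$ be obtained from $f$ by replacing each $\psi_k(\cdot,y)$ with $Q^k_{\lfloor Ly\rfloor}$. For each realisation of $f$, we have $p_L\in\K_{k,s}$ when $L$ is large. Define $q_L$ from $g$ in the same way, or as the law of $\lfloor LZ\rfloor$ with $Z\sim g$ when $g$ is exponential. In the latter case $q_L$ is geometric and belongs to $\M_\infty$. The existence of the test implies that $\TV(\E p_L^{\otimes n},\E q_L^{\otimes n})\ge1/2-o(1)$ as $L\to\infty$. The step densities $Lp_L(\lfloor Lx\rfloor)$ and $Lq_L(\lfloor Lx\rfloor)$ converge almost everywhere to $f$ and $g$, and hence in $L^1$ by Scheff\'e's lemma. Passing to step densities preserves total variation distances, so dominated convergence gives the claim.
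\end{proof}

\subsection*{Proof of Theorem \ref{thm:sep}}
\begin{proof}
Since $\M_l\subseteq\M_{k+d}$, we may assume that $l=k+d\le2k$. Choose distinct $y_1,\ldots,y_s\in\mathbb N_0$ that include the knots of $p$, and let $F$ be as in Lemma \ref{lem:test}. Then $\sum_y\pi_k^p(y)F(y)=0$. Put $\Gamma=s!\,(d)_s/k^{2s}$. We claim that, for every $N$,
\begin{equation}\label{eq:claim}
\sum_yw_N(y)F(y)\ge512^{-s}\,\Gamma\,\bar Q_N^l(s).
\end{equation}
This is trivial for $N<s$, so let $N\ge s$. The function $u\mapsto\phi(y,u)$ increases for $u\ge y$. Hence, for $y\le N$,
$$
F(y)\ge\prod_{i=1}^s\phi(y,y_i\wedge N)^2\ge\frac{\prod_{i=1}^s(y-y_i\wedge N)^2}{4^s(N+l+1)^{2s}} .
$$
Among monic polynomials of degree $s$, the smallest squared norm in $L^2(w_N)$ is that of the monic orthogonal polynomial, which is a Hahn polynomial. By \citet[Section 9.5]{KLS}, this squared norm is
$$
\frac{s!\,(k+1)_s(d)_s\,N^{\underline s}\,(N+l+1)_s}{(l+s)_s\,(l+1)_{2s}}\ge64^{-s}\,\Gamma\,N^{\underline s}\,(N+l+1)^s,
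$$
where we used $l+2s\le4k$. Since $s\le(N+l)/2$, we also have
$$
\bar Q_N^l(s)=\frac{N^{\underline s}}{(N+l)^{\underline s}}\le\frac{2^sN^{\underline s}}{(N+l+1)^s}.
$$
The last three displays prove \eqref{eq:claim}. Averaging over $N$ with the weights $\pi_l^q(N)$ and applying Lemma \ref{lem:test}, we obtain
$$
36^sd_K(p,q)\ge512^{-s}\Gamma\,\bar q(s)\ge512^{-s}\Gamma\big(\bar p(s)-d_K(p,q)\big).
$$
The theorem follows because $\Gamma\le2^s$ and $36^s+1\le64^s$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:iso}}
\begin{proof}
Let $F=\prod_{i\ge1}\phi(\cdot,y_i)^2$, $G=\prod_{i\ge2}\phi(\cdot,y_i)^2$, $\pi=\pi_k^q$ and $\varepsilon=36^sd_K(p,q)$. By Lemma \ref{lem:test}, $\sum\pi F\le\varepsilon$ and $\sum\pi G\ge\varrho^{2s-1}-\varepsilon$. Let $J=\{y:\phi(y,y_1)\le\varrho/4\}$. Since $G\le\mathbf 1_J+16\varrho^{-2}F$,
\begin{equation}\label{eq:J}
\pi(J)\ge\varrho^{2s-1}-17\varrho^{-2}\varepsilon .
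\end{equation}
Put $h=\lceil y_1/k\rceil\le2y_1/k$. For $y\in J$, the ratio $(2y+k+1)/(2y_1+k+1)$ lies in $[3/5,5/3]$. As $y_1\ge k$, it follows that $y\ge y_1/5$ and
$$\frac3{20k}\le\phi(y,y-h)\le\frac hy\le\frac{10}k\le\frac\varrho4 .$$
In the metric $\phi$, both $y$ and $y-h$ are therefore at distance at least $\varrho/2$ from $y_2,\ldots,y_s$, and one of them is at distance at least $3/(40k)$ from $y_1$. Thus $F(y)+F(y-h)\ge c(\varrho/2)^{2s}k^{-2}$. Moreover, $\nabla^kq$ is non-increasing, so $\pi(y-h)\ge(1-h/y)^k\pi(y)\ge c\,\pi(y)$. Summing over $y\in J$ gives
$$2\varepsilon\ge c(\varrho/2)^{2s}k^{-2}\pi(J).$$
By \eqref{eq:J}, either $\varepsilon\ge\varrho^{2s+1}/34$ or $\pi(J)\ge\varrho^{2s-1}/2$. The result follows in both cases.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
1. There is nothing to prove if $\kappa(p)=0$, so let $p\in\M_1$. By point 1 of Lemma \ref{lem:fourier}, the covariance matrix $\Sigma$ of the real vector $\Psi(X_1)$ has operator norm at most $V_{k,M}$, and its dimension is less than $4M$. Hence, for an admissible pair,
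$$
P\big(|U_{k,M}(p)|>\eta_k^2\big)\le\frac{2\operatorname{tr}\Sigma^2}{n(n-1)\eta_k^4}\le\frac{16MV_{k,M}^2}{n^2\eta_k^4}\le\frac{\alpha^2}{4^{k+1}} .
$$
For fixed $k$, the quantity $MV_{k,M}^2$ at least doubles when $M$ doubles. The sum of these probabilities over all admissible pairs is thus at most $2\sum_{k\ge1}\alpha^24^{-k-1}=\alpha^2/6$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas} gives $P(d_K(p,\widehat p_n)>\varepsilon_n)\le2e^{-2n\varepsilon_n^2}=\alpha/2$. Therefore the event
$$
\mathcal E=\big\{d_K(p,\widehat p_n)\le\varepsilon_n\ \text{ and }\ |U_{k,M}(p)|\le\eta_k^2\ \text{ for all admissible }(k,M)\big\}
$$
has probability at least $1-2\alpha/3$. On $\mathcal E$ we have $p\in\mathcal C_n$, so $\widehat\kappa_n\ge\kappa(p)$.

\medskip\noindent
2. Let $p\in\K_{k,s}$ and write $R=R(k,l,s)$. On $\mathcal E$, every $q\in\mathcal C_n$ satisfies $d_K(p,q)\le2\varepsilon_n$.

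Suppose first that $s\le k$. Since $s!\ge(s/e)^s$ and $(d)_s\ge\max(d^s,s!)$, we have $s!\,(d)_s/k^{2s}\ge(2e^2)^{-s}R^{-1/2}$. If $C_1$ is large enough, the bound in Theorem \ref{thm:sep} exceeds $2\varepsilon_n$. On $\mathcal E$, the set $\mathcal C_n$ then misses $\M_{k+d}$, so $k\le\widehat\kappa_n<k+d\le l$.

Now let $s>k$, and let $M$ be the power of two in $[2s,4s)$. Write $V=V_{k,M}$, $\eta=\eta_k$ and $U=U_{k,M}$. We have $\sqrt M\,V\le C^kR$ and $R\ge1$. For large $C_1$, the pair $(k,M)$ is therefore admissible and $2\varepsilon_n\le\omega/2$. Let $\xi=\theta(\widehat p_n)-\theta(p)$. For every $q$,
\begin{equation}\label{eq:U}
U(q)=U(p)+2\langle\xi,\theta(p)-\theta(q)\rangle+D_q^2,\qquad D_q=\|\theta(p)-\theta(q)\| .
\end{equation}
We bound the middle term uniformly over $q\in\M_{k+1}$. By point 2 of Lemma \ref{lem:fourier}, $\theta(q)$ lies in the compact set $B=\{v:|v_r|\le C_0k/(1+|r|)\text{ for all }r\}$. Let $v^*$ be the point of $B$ nearest to $\theta(p)$, and let $e$ be a unit vector such that $\theta(p)-v^*$ is a multiple of $e$. Since $\|\theta(p)-v^*\|\le D_q$,
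$$
|\langle\xi,\theta(p)-\theta(q)\rangle|\le|\langle\xi,e\rangle|\,D_q+Z,\qquad Z=\sum_{|r|<M}\frac{2C_0k\,|\xi_r|}{1+|r|}.
$$
By point 1 of Lemma \ref{lem:fourier}, $\E|\langle\xi,e\rangle|\le\sqrt{V/n}$ and
$$\E Z\le Ck\log(2M)\sqrt{V/n}\le Ck\big(\sqrt M\,V/n\big)^{1/2}.$$
For large $C_1$, Markov's inequality shows that $\mathcal E'=\{|\langle\xi,e\rangle|\le\eta,\ Z\le\eta^2\}$ has probability at least $1-\alpha/3$.

Suppose that $\mathcal E\cap\mathcal E'$ occurs and that $q\in\mathcal C_n\cap\M_{k+1}$. Then $\bar q(64M)\ge\bar p(256s)-2\varepsilon_n\ge\omega/2$, so $D_q\ge4\eta$ by point 3 of Lemma \ref{lem:fourier}. From \eqref{eq:U},
$$U(q)\ge D_q^2-2\eta D_q-3\eta^2\ge5\eta^2,$$
which contradicts $q\in\mathcal C_n$. Hence $\widehat\kappa_n=k$ on $\mathcal E\cap\mathcal E'$, an event of probability at least $1-\alpha$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
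\begin{proof}
Write $R=R(k,l,s)$. Since $n\ge1$, the claim is trivial in any range where $R\le C^{k\wedge s}$.

\medskip\noindent
\emph{The case $s\le k$.} Here $R\le(k/s)^{4s}$, so we may assume that $k$ exceeds a large absolute constant. Let $E_j$ be independent standard exponential variables, and put
$$W=\sum_{k<j\le l}\frac{E_j-1}{j},\qquad g(x)=\E\psi_k(x,e^{-W}).$$
The variable $e^{-E_j/j}$ is $\mathrm{Beta}(j,1)$, and its product with an independent $\mathrm{Beta}(1,j-1)$ variable is $\mathrm{Beta}(1,j)$. Hence $g$ is an $(l,1)$-density when $l<\infty$. When $l=\infty$ the series converges in $L^2$, and passing to the limit shows that $g$ is exponential.

We have $\sum_{k<j\le l}j^{-2}\le1/k-1/l\le d/k^2$, and $\E e^{t(E_j-1)}\le e^{t^2}$ for $|t|\le1/2$. Thus $\E e^{tW}\le e^{t^2d/k^2}$ for $|t|\le k/2$. Chernoff's bound gives $P(|W|>0.01)\le2e^{-ck}\le1/2$. With $t=(k/2)\sqrt{s/(s+d)}$, we also get
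\begin{equation}\label{eq:mom}
\E W^{2s}\le(2s)!\,t^{-2s}\,\E\cosh(tW)\le C^sR^{-1/2}.
\end{equation}
Let $\mu$ be the law of $W$ given $|W|\le0.01$. Let $\mu_s$ be its $s$-point Gauss quadrature, which is a probability measure on $[-0.01,0.01]$. Put
$$g_0=\int\psi_k(\cdot,e^{-w})\,d\mu(w),\qquad f=\int\psi_k(\cdot,e^{-w})\,d\mu_s(w).$$
Then $f$ is a $(k,s)$-density.

Fix $0<x\le0.01$. On the support of $\mu$, the integrand is the entire function $\varphi(w)=ke^w(1-xe^w)^{k-1}$. The error formula for Gauss quadrature \citep[Section 3.6]{SB} reads
$$g_0(x)-f(x)=\frac{\varphi^{(2s)}(\zeta)}{(2s)!}\,h,$$
where $|\zeta|\le0.01$ and $h$ is the smallest squared $L^2(\mu)$-norm of a monic polynomial of degree $s$. In particular, $h\le2\E W^{2s}$. For complex $|w|\le0.02$ we have $|e^w-1|\le0.03$, so $|\varphi(w)|\le2ke^{-0.97(k-1)x}$. For real $|w|\le0.01$ we have $\varphi(w)\ge(k/2)e^{-1.1(k-1)x}$. Cauchy's estimate and \eqref{eq:mom} now give
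$$
\int_0^{0.01}\frac{(f-g_0)^2}{g_0}\le100^{4s}h^2\int_0^\infty8ke^{-0.84(k-1)x}\,dx\le\frac{C^s}{R}.
$$
Both $f$ and $g_0$ give mass at most $e^{-ck}$ to $(0.01,\infty)$, and $\|g-g_0\|_1\le4e^{-ck}$. Since $R\le(k/s)^{4s}\le(4/c)^{4s}e^{ck}$, we conclude that
$$H^2(f,g)\le C^s/R+Ce^{-ck}\le C^s/R.$$
Lemma \ref{lem:disc} yields $1/2\le\sqrt n\,H(f,g)$, which proves both assertions in this case.

\medskip\noindent
\emph{The case $s>k$.} We may assume that $s\ge6k$. Let $m=\lfloor s/(k+1)\rfloor\ge2$, $K=2k+1$ and
$$g(x)=e^{-x}=\int_{y>x}\frac{(y-x)^{k-1}}{(k-1)!}\,d\mu(y),\qquad d\mu=e^{-y}dy .$$
We replace $\mu$ by independent random quadrature rules on suitable intervals. Put $a_i=-K\log(1-i/m)$ for $0\le i\le m-1$. For $i\le m-2$, let $I_i=[a_i,a_{i+1}]$, let $h_i$ be its length, and let $\mu_i$ be the restriction of $\mu$ to $I_i$. Then $e^{h_i}\le2^K$ and $h_i\le2K/(m-i)$.

The measures on $I_i$ having the same moments of orders $0,\ldots,k$ as $\mu_i$ form a weakly compact, metrisable, convex set. Its extreme points have at most $k+1$ support points, because a measure that charges $k+2$ disjoint sets can be perturbed in two opposite directions without changing these moments. By Choquet's theorem \citep[Chapter 3]{Ph}, every point of such a set is the barycentre of a probability measure on its extreme points. Hence there are independent random measures $\widetilde\mu_i$ on $I_i$, each with at most $k+1$ atoms and the same moments up to order $k$ as $\mu_i$, such that $\E\widetilde\mu_i=\mu_i$. Define
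$$\delta_i(x)=\int_{y>x}\frac{(y-x)^{k-1}}{(k-1)!}\,d(\widetilde\mu_i-\mu_i)(y),\qquad x>0.$$
By the moment conditions, $\delta_i$ vanishes outside $I_i$ and has integral zero. Also $\E\delta_i=0$ and $|\delta_i|\le e^{-a_i}h_i^k/(k-1)!$. It follows that
$$
\int\frac{\delta_i^2}{g}\le\frac{e^{h_i}e^{-a_i}h_i^{K}}{((k-1)!)^2}\le\frac{(4K/m)^K}{((k-1)!)^2}\le C^km^{-K}=:b .
$$
The function $\widetilde f=g+\sum_i\delta_i$ is a density. Let $(\delta_i')$ be an independent copy of $(\delta_i)$. The variables $\int\delta_i\delta_i'/g$ are independent, centred and bounded by $b$ in absolute value. By Hoeffding's lemma,
$$
1+\chi^2\big(\E\widetilde f^{\otimes n}\,\big\|\,g^{\otimes n}\big)=\E\Big(1+\sum_i\int\frac{\delta_i\delta_i'}{g}\Big)^n\le\prod_i\E\exp\Big(n\int\frac{\delta_i\delta_i'}g\Big)\le e^{mn^2b^2/2}.
$$
Finally, replace the restriction of $\mu$ to $[a_{m-1},\infty)$ by its $(k+1)$-point Gauss quadrature. This changes $\widetilde f$ only on that half-line and preserves its mass $m^{-K}$ there. The result is a random $(k,s)$-density $f$, since $m(k+1)\le s$. Therefore
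\begin{equation}\label{eq:quarter}
\TV(\E f^{\otimes n},g^{\otimes n})\le nm^{-K}+\big(e^{mn^2b^2/2}-1\big)^{1/2}<\frac14\qquad\text{if }n\le c^km^{2k+1/2}.
\end{equation}
As $m\ge s/(4k)$, Lemma \ref{lem:disc} gives the first assertion.

For the second assertion, apply the same construction with $k+1$ in place of $k$. The number of intervals is then $\lfloor s/(k+2)\rfloor\ge\max\{2,s/(6k)\}$. We obtain a random $(k+1,s)$-density $f'$ such that $\TV(\E f'^{\otimes n},g^{\otimes n})<1/4$ whenever $n\le c^kR$. The triangle inequality, \eqref{eq:quarter} and Lemma \ref{lem:disc} complete the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}
\begin{proof}
Put $\delta=1/k-1/l$.

\medskip\noindent
\emph{Upper bound.} Since $H^2\le2$, we may assume that $k\ge5$. By \eqref{eq:mix} and the joint convexity of $H^2$, it suffices to treat $p=Q_j^k$. We may take $j\ge1$, because $Q_0^k\in\M_\infty$.

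Let $\beta=k+1$, $t=j/(j+\beta)$ and $\gamma(x)=(1-t)t^x$. Let $S_b$ be the sum of the first $b$ terms of an independent sequence with p.m.f.\ $\gamma$. Then $\E S_\beta=j$, and $Q_N^l$ is the law of $S_1$ given $S_{l+1}=N$. We choose
$$q=\sum_NP(S_{l+1}=N\mid S_\beta=j)\,Q_N^l\in\M_l$$
if $l<\infty$, and $q=\gamma$ if $l=\infty$. Both $p/\gamma$ and $q/\gamma$ are bounded by $1/P(S_\beta=j)$.

We expand in Meixner polynomials, following \cite{Eag}. Let $G_b(u)=(1-u/t)^{S_b}(1-u)^{-S_b-b}$. Summing geometric series gives $\E[G_b(u)G_{b'}(v)]=(1-uv/t)^{-b}$ for $b\le b'$ and small $u,v$. The coefficient of $u^r$ in $G_b(u)$ is a polynomial of degree $r$ in $S_b$. Denote it by $m_r^{(b)}(S_b)$ after normalisation in $L^2$. Comparing coefficients,
$$\E\big[m_r^{(b)}(S_b)\,m_{r'}^{(b')}(S_{b'})\big]=\mathbf 1_{\{r=r'\}}\sqrt{(b)_r/(b')_r},\qquad b\le b'.$$
These orthonormal systems are complete, since $S_b$ has exponential tails. Hence the conditional expectations of $m_r^{(b)}(S_b)$ given $S_{b'}$, and of $m_r^{(b')}(S_{b'})$ given $S_b$, are each equal to $\sqrt{(b)_r/(b')_r}$ times the other polynomial. It follows that
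$$
a_r:=\E_pm_r^{(1)}=\sqrt{r!/(\beta)_r}\;m_r^{(\beta)}(j),\qquad \E_qm_r^{(1)}=\rho_ra_r,\qquad \rho_r=\frac{(k+1)_r}{(l+1)_r},
$$
where $\rho_r=\mathbf 1_{\{r=0\}}$ if $l=\infty$. We have $a_1=0$ because $j=\E S_\beta$. Also $1-\rho_r\le rk\delta$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\sum_x\frac{(p-q)^2}{\gamma}\le k^2\delta^2\sum_{r\ge2}r^2a_r^2,\qquad \sum_x\frac{(p-\gamma)^2}{\gamma}=\sum_{r\ge2}a_r^2 .
\end{equation}

To bound these series, let $b=\lfloor\beta/2\rfloor\ge3$ and consider the likelihood ratio
$$L(u)=\frac{P(S_b=u\mid S_\beta=j)}{P(S_b=u)}=\frac{P(S_\beta-S_b=j-u)}{P(S_\beta=j)} .$$
Let $\sigma^2=j(j+\beta)/\beta$ be the variance of $S_\beta$. By Stirling's formula,
$$P(S_\beta=j)=\frac{\beta}{j+\beta}\binom{j+\beta}{j}t^j(1-t)^\beta\ge\frac c\sigma .$$
Since $\beta-b\ge\beta/2$, Fourier inversion and Bernoulli's inequality bound the numerator by
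$$
\frac1{2\pi}\int_{-\pi}^\pi\Big(1+\frac{4\sigma^2}{\beta}\sin^2\frac w2\Big)^{-\beta/4}dw\le\frac1{2\pi}\int_{-\pi}^\pi\frac{dw}{1+\sigma^2\sin^2(w/2)}\le\frac1\sigma .
$$
Thus $L\le C$. The coefficient of $L$ on $m_r^{(b)}$ is $\sqrt{(b)_r/r!}\,a_r$, so $\sum_r(b)_ra_r^2/r!\le C$. For $r\ge2$,
$$\frac{(b)_r}{r!}=\frac{(b)_r}{(3)_r}\binom{r+2}{2}\ge\frac{b^2r^2}{24}.$$
Therefore $\sum_{r\ge2}r^2a_r^2\le C/k^2$, and the two sums in \eqref{eq:pars} are at most $C\delta^2$ and $C/k^2$ respectively. In particular, the set $B=\{p<\gamma/2\}$ satisfies $\gamma(B)\le C/k^2$. By the Cauchy--Schwarz inequality and $\delta\le1/k$,
$$
H^2(p,q)\le\sum_{x\notin B}\frac{(p-q)^2}{p}+\sum_{x\in B}|p-q|\le C\delta^2+C\delta\sqrt{\gamma(B)}\le\frac{C\delta}k .
$$

\medskip\noindent
\emph{Lower bound.} Let $p=Q_1^k$, so that $p(1)=1/(k+1)$ and $p(2)=0$. Since $\delta\le d/k^2$ and $\M_l\subseteq\M_{k+d}$, it suffices to prove that $H^2(p,q)\ge cd/k^3$ for $q\in\M_l$ with $l=k+d$. The identity operator is the sum of $\nabla$ and the shift. Expanding its $(l-h)$-th power gives
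$$\binom lhq(h)=\sum_{m=0}^l\binom mh\binom lm\nabla^{l-m}q(m),\qquad h=0,1,2.$$
All the differences on the right are non-negative, and $1-m+\binom m2\ge0$ for every integer $m\ge0$. Thus $q(0)-lq(1)+\binom l2q(2)\ge0$. Together with $q(0)+q(1)\le1$, this yields
$$(l+1)\big(p(1)-q(1)\big)+\binom l2q(2)\ge\frac d{k+1}.$$
As $l\le2k$, either $q(2)\ge cd/k^3$ or $p(1)-q(1)\ge cd/k^2$. In the first case, $H^2(p,q)\ge q(2)$. In the second, $H^2(p,q)\ge(p(1)-q(1))^2/(4p(1))\ge cd^2/k^3$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have determined how many observations are needed to find the degree of monotonicity of a discrete distribution. The answer does not depend on the support. It is of order $k^{4s}$ for a fixed number $s$ of knots and of order $s^{2k+1/2}$ for a fixed degree $k$, and one honest estimator attains the bounds throughout the range between these cases. No distribution allows its degree to be certified from fewer than a constant times $k^3$ observations. A very large estimated degree should therefore be read as an upper bound, and not as evidence that the true degree is large.

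Some questions remain. The constants inside the powers in Corollary \ref{cor:main} do not match, so the two bounds on $n^*(k,s)$ differ by a factor exponential in $k\wedge s$. The numerical constants were chosen to keep the proofs short. In particular, no pair $(k,M)$ is admissible at practical sample sizes, where $\widehat\kappa_n$ reduces to the largest degree in a Kolmogorov ball. We have not studied its numerical performance.

\end{document}
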